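# THE EXACT ORDER OF UNIFORM IMPROVEMENT IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bias corrections such as the jackknife improve a kernel density estimator asymptotically, at smooth densities. We ask what can be gained if the mean integrated squared error may not increase at any square-integrable density. The kernel is a bounded, even, rapidly decreasing probability density on $\mathbb R^d$, the bandwidth $h$ is nonrandom, and the sample size $n$ exceeds a constant depending on the kernel.

The largest reduction that one estimator can guarantee at every density has exact order $h^{-d}n^{-(d+4)/(d+2)}$ if the Fourier transform of the kernel is nonnegative, and $h^{-d}n^{-1}$ otherwise. For $n^{-1/d}\le h\le1$ this margin lets one adopt a jackknifed estimator without risk: there is an estimator that beats the kernel estimator at every density and has the jackknife's faster rate at smooth bounded ones. On the line, for a Schwartz kernel with nonnegative transform, the same cannot be done against the best bandwidth. Every estimator then loses a factor $1+cn^{-1/3}$ at some density.

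## CHAPTER I. INTRODUCTION

### 1. Background

Suppose $X_1,\dots,X_n$ are independent with common density $f$ in the class $\mathcal F$ of all square-integrable probability densities on $\mathbb R^d$. The estimator of Rosenblatt [1956] and Parzen [1962] is

$$f_{n,h}(x)=\frac1{nh^d}\sum_{l=1}^nK\Big(\frac{x-X_l}h\Big).$$

We judge an estimator $\delta$ by $M(\delta,f)=E\|\delta-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$. Throughout we assume that

1) $K$ is a bounded, even probability density;
2) $|x|^pK(x)$ is bounded for every $p>0$.

The normal, uniform, triangular and double exponential kernels qualify. The Fourier transform $k$ of $K$ is then real and smooth, with bounded derivatives, and $1-k(\omega)\asymp\min(|\omega|^2,1)$. If $\hat f$ is the characteristic function of $f$, then

$$M(f_{n,h},f)=(2\pi)^{-d}\int\Big\{(1-k(h\omega))^2|\hat f(\omega)|^2+\tfrac1n\,k(h\omega)^2\big(1-|\hat f(\omega)|^2\big)\Big\}d\omega. \tag{1.1}$$

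Bartlett [1963] observed that signed kernels reduce the bias. Sommers [1972] and Schucany and Sommers [1977] obtained such kernels by applying the generalized jackknife to two kernel estimators. They proved asymptotic superiority at smooth densities. Sommers also proposed working rules intended to secure an improvement at the sample size actually in hand, when $f$ is unknown. Jones and Foster [1993] developed the method further. The exact calculations of Marron and Wand [1992] showed, however, that higher-order kernels may need very large samples before they help.

Cline [1988] compared kernel estimators at all densities. He found that those with $0\le k\le1$ cannot be improved by another kernel. Glad, Hjort and Ushakov [2003] improved estimators that fail to be densities, which leaves $f_{n,h}$ unchanged. Muandet et al. [2016] studied shrinkage when the target is a smoothed version of $f$. The results of Stone [1984] and Rigollet [2006] on data-driven smoothing are asymptotic or carry a positive remainder. None of these gives a guaranteed gain over, say, the normal kernel estimator. In the Gaussian sequence model no gain is possible, since a linear filter with summable weights in $[0,1)$ is a proper Bayes rule (see Mandelbaum [1984]).

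### 2. Summary of Results

Define the largest guaranteed improvement, over all estimators $\delta$, by

$$\Delta_n(h)=\sup_\delta\ \inf_{f\in\mathcal F}\,\big[M(f_{n,h},f)-M(\delta,f)\big].$$

Under 1) and 2), for all large $n$, we prove the following.

(a) For every $h>0$, $\Delta_n(h)\asymp h^{-d}n^{-(d+4)/(d+2)}$ if $k\ge0$, and $\Delta_n(h)\asymp h^{-d}n^{-1}$ otherwise (Theorems IA and IB, Corollary I). Thus for the normal kernel on the line, a fraction of order $n^{-2/3}$ of the variance term can always be saved, and no more.

(b) If $d=1$, $K$ is a Schwartz function and $k\ge0$, no estimator does as well as the best bandwidth at every density (Theorem II).

(c) Let $n^{-1/d}\le h\le1$, and take any competitor computed from all but about $2n/\log n$ of the observations. Some estimator beats $f_{n,h}$ at every $f\in\mathcal F$ and, whenever $f\le\log n$, has root risk within $C(\log n)^{3/2}n^{-1/2}$ of the competitor's (Theorem III). For the jackknife, this turns Sommers' asymptotic improvement into one that never costs anything (Corollary II).

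### 3. Notation

Constants $c$, $C$, $n_0$, and those implied by $\lesssim$, depend only on $K$. We write $\mu(u)=\int u\,d\mu$, identify a density with its measure, and put $u_z=u(\cdot-z)$ and $(1-K)u=u-K*u$. The empirical distribution is $P_n$, and

$$L=n^{1/(d+2)}.$$

Rescaling the data by $h$ multiplies all risks by $h^{-d}$. We therefore take $h=1$ and write $f_n=K*P_n$ unless $h$ is displayed.

## CHAPTER II. THE IMPROVED ESTIMATOR

### 1. Construction

For a Bayes estimator, the average covariance between the sampling error of $P_n(u)$ and the estimate of $f(v)$ is a posterior covariance. It is therefore symmetric in $u$ and $v$. For $f_n$ this covariance is $n^{-1}\mathrm{Cov}_f(u,K*v)$, which is in general not symmetric. We convert the asymmetry into a gain. The idea was suggested by the irreversibility of population processes with local mutation (Li, Shiga and Yao [1999]).

Let $m=\lfloor n/2\rfloor$ and $\theta=m/n$, and let $P'$ be the empirical distribution of the last $m$ observations. Let $u^0$ be the standard normal density. For $i=1,\dots,d$ put $u^i=\partial_iu^0$ and

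$$\Gamma^i=u^0\,(K*u^i)-u^i\,(K*u^0),\qquad \tilde\Gamma^i=\sum_{j\ge0}\theta^jK^{*j}*\Gamma^i,\qquad \Lambda^i=K*\tilde\Gamma^i .$$

These are odd Schwartz functions, with bounds uniform in $\theta\le1/2$. From the first $n-m$ observations form

$$W_i(z)=\sum_{l\le n-m}\Lambda^i(X_l-z),\qquad c_i(z)=\max\{-1,\min(1,W_i(z))\}.$$

With $r=P'-f_n$, define

$$g_1=\sum_{i=1}^d\int c_i(z)\big[r(u^i_z)\,u^0_z-r(u^0_z)\,u^i_z\big]dz,$$

$$g_2=\frac1n\sum_{i=1}^d\int c_i(z)\,\tilde\Gamma^i_z\,dz,\qquad g_3=\sum_{i=0}^d\int (P_n-f_n)(u^i_z)\,u^i_z\,dz.$$

The first term exploits the asymmetry. The second removes the unknown $f$ from the resulting gain. The third smooths the residual, as in the twicing of Stuetzle and Mittal [1979], and pays for densities with large bias. Our estimator is

$$f_n^*=f_n+g,\qquad g=t(g_1-g_2)+C_1t^2g_3,\qquad t=c_1/L, \tag{2.1}$$

where $c_1$ and $C_1$ are fixed below. Since $|c_i|\le\min(1,|W_i|)$, every sample satisfies

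$$\|g\|_\infty+\|g\|_1\lesssim1. \tag{2.2}$$

### 2. A Bound Valid for Every Density

Let $\Psi(y)=\min(y,\sqrt y)$, so that $c_iW_i=\Psi(W_i^2)$. The gain will be governed by

$$T=\sum_{i=1}^d\int E\,\Psi(W_i(z)^2)\,dz .$$

A concentrated density makes $T$ large through its gradient, and a diffuse one does so through sampling noise. The next bound is in the spirit of Devroye and Penrod [1984].

**Lemma 1:** For all $n\ge2$ and all $f\in\mathcal F$, $T\ge c_0\,n/L$.

**Proof:** Write $W=W_i(z)$, $s^2=EW^2$ and $\mu_i(z)=f(\Lambda^i_z)$. The summands of $W$ are independent, identically distributed and bounded. Hence $EW^4\lesssim s^4+s^2$ and $E|W|^3\lesssim s^2+s^3$. By the Cauchy–Schwarz inequality,

$$s^4\le E\Psi(W^2)\cdot E\max(W^2,|W|^3),$$

so $E\Psi(W^2)\gtrsim\Psi(s^2)$. Also $s^2\gtrsim nf((\Lambda^i_z)^2)+n^2\mu_i(z)^2$. For $u\ge0$ put $J(u)=\int\Psi(nf(u_z))\,dz$. We have shown that

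$$T\gtrsim\sum_i\Big[J\big((\Lambda^i)^2\big)+\int\Psi(n^2\mu_i^2)\,dz\Big]. \tag{2.3}$$

Next we examine $\Gamma^i$ at low frequencies. Its integral is zero. Because $K$ is even,

$$\int x_j\Gamma^i(x)\,dx=\iint(x_j-y_j)K(x-y)u^0(x)u^i(y)\,dx\,dy=\frac12\int v_iv_jK(v)\,(u^0*u^0)(v)\,dv .$$

This matrix is positive definite. So $\hat\Gamma^i(\omega)=\sum_jN_{ij}(\omega)\omega_j$, where the smooth matrix $N$ is invertible on a ball about the origin. We shrink the ball so that $k\ge1/2$ on it. Note that $\hat\Lambda^i=k\hat\Gamma^i/(1-\theta k)$.

In particular $\|\Lambda^1\|\gtrsim1$. Hence $(\Lambda^1)^2\ge c$ on some cube $Q$ of fixed side. The functional $J$ is increasing, subadditive and translation invariant, and $J(\lambda u)\le\max(\lambda,\sqrt\lambda)J(u)$. Covering $\mathbb R^d$ by translates of $Q$ and using (2.3), we get, for every rapidly decreasing $u\ge0$,

$$J(u)\le C_u\,J(1_Q)\lesssim C_u\,T, \tag{2.4}$$

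where $C_u$ depends only on the decay bounds of $u$. Separating the cases $n|\mu_i|\ge1$ and $n|\mu_i|<1$ gives

$$n|\mu_i(z)|\le\Psi(n^2\mu_i(z)^2)+\Psi\big(nf(|\Lambda^i_z|)\big).$$

Therefore $\|\Lambda^i*f\|_1=\|\mu_i\|_1\lesssim T/n$.

Fix an even Schwartz probability density $\kappa$ whose transform is supported inside the ball. Dividing transforms, we may write $\partial_j\kappa=\sum_i\chi_{ji}*\Lambda^i$ with $\|\chi_{ji}\|_1\lesssim1$. Thus the density $F=\kappa*f$ satisfies

$$D:=\|\nabla F\|_1\lesssim T/n .$$

If $D\ge1/L$ we are done. Otherwise let $\bar F$ be the moving average of $F$ over balls of radius $L/4$. Then $\|F-\bar F\|_1\le1/4$ and $\bar F\le CL^{-d}$, so $\int\min(F,CL^{-d})\ge1/2$. Since $nL^{-d}=L^2$,

$$\Psi(nF)\gtrsim (n/L)\min(F,CL^{-d}).$$

Integrating and applying (2.4) to $\kappa$ yields $T\gtrsim J(\kappa)\gtrsim n/L$. ∎

### 3. The Risk of the Estimator

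**Theorem IA:** The constants in (2.1) can be chosen so that, for all $n\ge n_0$ and all $f\in\mathcal F$,

$$M(f_n^*,f)\le M(f_n,f)-c\,n^{-(d+4)/(d+2)}.$$

**Proof:** Put $w=f-f_n$, so that

$$M(f_n,f)-M(f_n^*,f)=2E\langle g,w\rangle-E\|g\|^2.$$

Let $\beta=f-K*f$ and $B=\sum_{i=0}^d\int\beta(u^i_z)^2dz$. Write $E'$ for expectation given the first $n-m$ observations, which determine the $c_i$.

We have $r=e+w$ with $e=P'-f$. The terms quadratic in $w$ cancel, leaving

$$\langle g_1,w\rangle=\sum_i\int c_i(z)\big[e(u^i_z)w(u^0_z)-e(u^0_z)w(u^i_z)\big]dz .$$

For bounded $u$ and $v$, $E'[e(u)w(v)]=-n^{-1}\mathrm{Cov}_f(u,K*v)$. Using $f(K*u)=f(u)-\beta(u)$, we obtain

$$E'\langle g_1,w\rangle=\frac1n\sum_i\int c_i(z)\big[f(\Gamma^i_z)+f(u^0_z)\beta(u^i_z)-f(u^i_z)\beta(u^0_z)\big]dz .$$

Since $\int f(u_z)^2dz\le\|u\|^2$, the last two terms contribute at most $C\sqrt B/n$ in absolute value.

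The identity $\tilde\Gamma^i-\theta K*\tilde\Gamma^i=\Gamma^i$ gives

$$E'w(\tilde\Gamma^i_z)=f(\Gamma^i_z)-W_i(z)/n.$$

The terms $f(\Gamma^i_z)$ therefore cancel between $g_1$ and $g_2$, and

$$E\langle g_1-g_2,w\rangle\ge T/n^2-C_0\sqrt B/n. \tag{2.5}$$

Each of $w(u_z)$, $r(u_z)$ and $(P_n-f_n)(u_z)$ has mean $\beta(u_z)$. The variance of each, integrated over $z$, is at most $C\|u\|^2/n$. Moreover $\|\int y(z)u_z\,dz\|\le\|u\|_1\|y\|$ and $c_i^2\le\min(1,c_iW_i)$. After enlarging $C_0$, these facts give

$$E\langle g_3,w\rangle\ge B-\frac{C_0}n,\qquad E\|g_1\|^2,\ E\|g_3\|^2\le C_0\Big(B+\frac1n\Big),\qquad E\|g_2\|^2\le\frac{C_0T}{n^2}. \tag{2.6}$$

Combine (2.5), (2.6) and $2t\sqrt B/n\le t^2B+n^{-2}$. The reduction in risk is at least

$$\frac{2tT}{n^2}-C_0\Big(t^2B+\frac1{n^2}\Big)+2C_1t^2\Big(B-\frac{C_0}n\Big)-3C_0t^2\Big(B+\frac1n+\frac T{n^2}\Big)-3C_0C_1^2t^4\Big(B+\frac1n\Big).$$

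Take $C_1=3C_0$. For small $t$ the coefficient of $B$ is nonnegative, and the expression is at least

$$tT/n^2-C_2t^2/n-C_0/n^2 .$$

By Lemma 1, the choice $c_1=c_0/(2C_2)$ makes this at least $c_0^2/(4C_2nL^2)-C_0/n^2$. Since $L^2\le n^{2/3}$, the theorem follows. ∎

## CHAPTER III. THE LIMITS OF IMPROVEMENT

### 1. A Prior for Which the Kernel Estimator Is Nearly Bayes

In this chapter, except in Corollary I, we assume $k\ge0$. Then $k$ is integrable and we may take $K$ continuous. Our prior is the normalized square of a Gaussian field, as in the permanental processes of McCullagh and Møller [2006].

Let $U=[0,L]^d$, and let $K_U$ be the operator on $L^2(U)$ with kernel $K(x-y)$. It is compact and nonnegative, and its norm is less than one. Let $\xi$ be a centered Gaussian field on $U$ with covariance

$$\Sigma=\frac14\sum_{j\ge1}K_U^j,$$

and put $\xi=0$ outside $U$. Let $v_x=1_UK(\cdot-x)$ for $x\in U$, and $v_x=0$ otherwise.

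**Lemma 2:** For all $x,y\in\mathbb R^d$, $E(\xi(x)-\xi(y))^2\lesssim1+|x-y|$.

**Proof:** On $U\times U$ we have $4\Sigma(x,y)=K(x-y)+\langle v_x,(1-K_U)^{-1}v_y\rangle$. Put $\mathcal E(u)=\langle u,(1-K)u\rangle$. Since

$$\langle v,(1-K_U)^{-1}v\rangle=\sup_{u\in L^2(U)}\langle v,u\rangle^2/\mathcal E(u),$$

it suffices to show that $\langle v_x-v_y,u\rangle^2\lesssim(1+|x-y|)\,\mathcal E(u)$.

Fourier inversion and the Cauchy–Schwarz inequality give, for all $x$ and $y$,

$$|K*u(x)-K*u(y)|^2\lesssim\mathcal E(u)\int\frac{k^2\min(1,|\omega|^2|x-y|^2)}{1-k}\,d\omega\lesssim(1+|x-y|)\,\mathcal E(u).$$

This settles the case $x,y\in U$. If $y\notin U$, then $u$ vanishes on a unit ball within distance $2$ of $y$. The average of $|K*u|$ over this ball is at most $C\|(1-K)u\|\le C\mathcal E(u)^{1/2}$. The last display then shows that $|K*u(y)|^2\lesssim\mathcal E(u)$, which settles the remaining case. ∎

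Fix a smooth function $a_0$ supported in the unit cube, with $\|a_0\|=1$, and let $a(x)=La_0(x/L)$. Then

$$\|a\|^2=n,\qquad |a|\lesssim L,\qquad|\nabla a|\lesssim1,\qquad|(1-K)a|\lesssim1/L.$$

Define

$$\xi'=\xi-\frac{\langle a,\xi\rangle}n\,a,\qquad\psi=a+\xi',\qquad S=\|\psi\|^2=n+\|\xi'\|^2,\qquad f=\psi^2/S. \tag{3.1}$$

Then $f\in\mathcal F$ almost surely. Also $\psi=\alpha a+\xi$, where $\alpha=1-\langle a,\xi\rangle/n$. For the rest of the chapter $E$ includes averaging over this prior.

Write $Y=O_*(y)$ if $(E|Y|^p)^{1/p}\le C_py$ for every $p$. Such bounds may be multiplied and integrated. Lemma 2 gives $\xi(x)=O_*(L^{1/2})$, and hence, uniformly in $x$ and $y$,

$$\begin{gathered}\xi'(x)=O_*(L^{1/2}),\qquad\|\xi'\|^2=O_*(n/L),\qquad\alpha=O_*(1),\qquad(1-K)\xi(x)=O_*(1),\\ \psi(x)=O_*(L),\qquad\psi(x)-\psi(y)=O_*(1+|x-y|).\end{gathered} \tag{3.2}$$

We shall use the identity

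$$(1-K)\psi^2(x)=2\psi(x)\,(1-K)\psi(x)-\int K(x-y)(\psi(x)-\psi(y))^2dy. \tag{3.3}$$

By (3.2) this is $O_*(L)$ on $U$. Outside $U$ we have $\psi(x)=0$, so its square is at most $\int_UK(x-y)(\psi(x)-\psi(y))^4dy$. The integral of this over $x$ is $O_*(L^d)$. Consequently

$$\|(1-K)\psi^2\|^2=O_*(n),\qquad E\,M(f_n,f)\lesssim1/n. \tag{3.4}$$

### 2. The Upper Bound

**Theorem IB:** Suppose $k\ge0$. Under the prior (3.1), every estimator $\delta$ satisfies

$$E\,M(\delta,f)\ge E\,M(f_n,f)-C\,n^{-(d+4)/(d+2)}.$$

**Proof:** Let $X$ denote the sample. The Bayes estimator improves on $f_n$ by $\rho=E\|E[f\mid X]-f_n\|^2$. If $E[Z(x)\mid X]=0$ for every $x$, Jensen's inequality gives

$$\rho\le E\|f-f_n-Z\|^2 .$$

We find $Z$ by the integration by parts that underlies the van Trees inequality (Gill and Levit [1995]).

Fix $x\in U$ and put $V_x=4(1-K)\xi(x)$. Since $4(1-K_U)\Sigma=K_U$, we have $\mathrm{Cov}(V_x,\xi(y))=v_x(y)$. Thus $\xi$ is the sum of $V_xv_x/EV_x^2$ and a field independent of $V_x$. One-dimensional Gaussian integration by parts gives

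$$E[V_x\Phi]=E[\partial_x\Phi],\qquad E[(V_x^2-EV_x^2)\Phi]=E[\partial_x^2\Phi]. \tag{3.5}$$

Here $\partial_x$ denotes differentiation of a functional of $\xi$ in the direction $v_x$, and $\Phi$ is smooth along this direction, with derivatives of polynomial growth. Moving $\xi$ along $v_x$ moves $\psi$ along

$$\bar v_x=v_x-\gamma a,\qquad\gamma=\langle a,v_x\rangle/n=O(L/n).$$

For fixed $x_1,\dots,x_n$, apply the first identity to $\Phi=\psi(x)S^{-n}\prod_l\psi(x_l)^2$. This is allowed because $S\ge n$. The factor multiplying $\psi(x)$ is the likelihood, and its logarithmic derivative is $2n(P_n-f)(\bar v_x/\psi)$. Hence

$$Z(x)=\frac{\psi(x)V_x-\bar v_x(x)}{2n}-\psi(x)\,(P_n-f)(\bar v_x/\psi)$$

has conditional mean zero given $X$. Put $Z=0$ outside $U$.

For $x\in U$, the quantity $f(x)-f_n(x)-Z(x)$ equals

$$\Big[\frac{(1-K)\psi^2}S-\frac{2\psi\,(1-K)\xi}n\Big](x)+\frac{\bar v_x(x)}{2n}+(P_n-f)\Big(\frac{\psi(x)\bar v_x}\psi-v_x\Big). \tag{3.6}$$

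By (3.3), the bracket is

$$\frac{2\alpha\psi(x)(1-K)a(x)}S-\frac1S\int K(x-y)(\psi(x)-\psi(y))^2dy-\frac{2\|\xi'\|^2}{nS}\,\psi(x)(1-K)\xi(x).$$

Each of these terms is $O_*(1/n)$ by (3.2). The middle term of (3.6) is $O(1/n)$.

In the last term of (3.6), substitute $a/\psi=1-\xi'/\psi$ and recall that $P_n-f$ annihilates constants. The second moment of this term, given $\xi$, is at most

$$\frac2{nS}\Big[\int v_x(y)^2(\psi(x)-\psi(y))^2dy+\gamma^2\psi(x)^2\|\xi'\|^2\Big]=O_*\Big(\frac{1+L^3/n}{n^2}\Big)=O_*(n^{-2}).$$

So $U$ contributes at most $CL^d/n^2$ to $E\|f-f_n-Z\|^2$.

For $x\notin U$ we have $f(x)=Z(x)=\psi(x)=0$, and (3.2) gives

$$Ef_n(x)^2\le E(K*f)(x)^2+\frac1nE(K^2*f)(x)\lesssim\frac1{n^2}\int_UK(x-y)(1+|x-y|)^4dy .$$

The integral of this over $x$ is also at most $CL^d/n^2$. Therefore $\rho\lesssim L^d/n^2=n^{-(d+4)/(d+2)}$. ∎

**Corollary I:** Under 1) and 2), for $n\ge n_0$ and all $h>0$,

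$$\Delta_n(h)\asymp\begin{cases}h^{-d}\,n^{-(d+4)/(d+2)}&\text{if }k\ge0,\\ h^{-d}\,n^{-1}&\text{otherwise.}\end{cases}$$

**Proof:** The first case follows from Theorems IA and IB by rescaling. In the second case, follow Cline [1988] and replace $k$ by $\max(k,0)$. Where $k<0$ this lowers the integrand of (1.1) by at least $k^2/n$. Conversely, $\Delta_n(1)\le\inf_fM(f_n,f)\le\|K\|^2/n$, as one sees by letting $\|f\|\to0$. ∎

### 3. The Best Bandwidth on the Line

Under the prior (3.1) the best bandwidth fluctuates about $1$. On the line, knowing it is worth more than the whole gain allowed by Theorem IB.

**Theorem II:** Suppose $d=1$, $K$ is a Schwartz function and $k\ge0$. For $n\ge n_0$ and every estimator $\delta$, there is a compactly supported $f\in\mathcal F$ with

$$M(\delta,f)\ge(1+cn^{-1/3})\inf_{h>0}M(f_{n,h},f).$$

**Proof:** Here $n=L^3$. Write $M(h)$ for $M(f_{n,h},f)$. For $1/2\le h\le2$, the second derivative in $h$ of $(1-k(h\omega))^2$ is bounded in absolute value by $C(1-k(\omega))^2$. Also $\|f\|^2=O_*(1/L)$. Thus (1.1) and (3.4) give

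$$E\sup_{1/2\le h\le2}|M''(h)|\lesssim1/n. \tag{3.7}$$

Let $A$ be the Fourier multiplier $-2(1-k(\omega))\,\omega k'(\omega)$, and let $\Phi=\langle\psi^2,A\psi^2\rangle$. The multiplier is bounded in absolute value by $C(1-k)^2$, so $\Phi=O_*(n)$ by (3.4). Differentiating (1.1) and using $S/n=1+O_*(1/L)$, we find

$$M'(1)=\frac{\Phi-n\|K\|^2}{n^2}+O_*\Big(\frac1{nL}\Big). \tag{3.8}$$

We bound the variance of $\Phi$ from below by correlating it with

$$H=\int_U(V_x^2-EV_x^2)\,dx.$$

The covariance operator of $V$ is $4(K_U-K_U^2)$. Its squared Hilbert–Schmidt norm is $O(L)$, so $EH^2\lesssim L$. By (3.5),

$$E[H\Phi]=\int_UE\big[8\langle\psi\bar v_x,A(\psi\bar v_x)\rangle+4\langle\bar v_x^2,A\psi^2\rangle\big]dx .$$

Now

$$\psi\bar v_x-a(x)K(\cdot-x)=(a-a(x)+\xi')K(\cdot-x)-\gamma a\psi,$$

and the norm of this function is $O_*(L^{1/2})$ by (3.2). Also $\|\bar v_x^2\|\lesssim1$, and $\|A\psi^2\|=O_*(L^{3/2})$ by (3.4). The integrand is therefore $8a(x)^2\langle K,AK\rangle+O(L^{3/2})$. Integration by parts shows that

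$$\langle K,AK\rangle=\frac1\pi\int\Big(\frac{k^3}3-\frac{k^4}4\Big)d\omega>0 .$$

Hence $E[H\Phi]\gtrsim n$ for large $n$, and $\mathrm{Var}\,\Phi\gtrsim n^2/L$.

For polynomials of degree at most four in a Gaussian field, the $L^1$ and $L^2$ norms are equivalent, with an absolute constant (Janson [1997]). So (3.8) gives $E|M'(1)|\gtrsim1/(n\sqrt L)$.

Take the better of the two bandwidths $1\pm\epsilon L^{-1/2}$, with $\epsilon$ a small constant. Taylor's theorem and (3.7) give

$$E\inf_hM(h)\le E\,M(1)-c/(nL).$$

Theorem IB, on the other hand, gives $E\,M(\delta,f)\ge E\,M(1)-C/(nL^2)$. Since $E\inf_hM(h)\lesssim1/n$, it follows for large $n$, with a smaller $c$, that

$$E\,M(\delta,f)>(1+c/L)\,E\inf_hM(h).$$

Some realization of $f$ thus has the stated property. ∎

## CHAPTER IV. USING THE JACKKNIFE WITHOUT RISK

### 1. A Switching Rule

The margin in Theorem IA is a power of $n$. It can therefore pay for the errors of a test whose error probability is a smaller power of $n$, and such a test costs only logarithms in sensitivity. Protecting one distinguished benchmark in this way is a familiar aim in sequential prediction (Even-Dar et al. [2008]).

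We use Theorems 4 and 10 of Maurer and Pontil [2009]. Consider $m\ge2$ independent, identically distributed variables with range of length $\varrho$, mean $\nu$ and variance $\sigma^2$. Let $\bar Y$ and $V$ be the sample mean and the unbiased sample variance, and let $\ell=\log(2/\eta)$. With probability at least $1-3\eta$,

$$|\bar Y-\nu|\le\sqrt{\frac{2V\ell}m}+\frac{7\varrho\ell}{3(m-1)},\qquad\sqrt V\le\sigma+\varrho\sqrt{\frac{2\ell}{m-1}}. \tag{4.1}$$

**Theorem III:** Let the following conditions hold:

1) $n\ge n_0$ and $n^{-1/d}\le h\le1$;
2) $\tilde f$ is any estimator based on the first $n-2m$ observations, where $m=\lceil n/\log n\rceil$.

Then there is an estimator $\delta$ such that

$$M(\delta,f)<M(f_{n,h},f)\qquad\text{for every }f\in\mathcal F, \tag{4.2}$$

$$M(\delta,f)^{1/2}\le M(\tilde f,f)^{1/2}+C(\log n)^{3/2}n^{-1/2}\qquad\text{whenever }f\le\log n. \tag{4.3}$$

**Proof:** *The rule.* Put $b=\log n$ and $\eta=n^{-5}$. Replace $\tilde f$ by its projection on the closed convex set $\{u:0\le u\le b,\ \|u\|^2\le b\}$. This does not increase its loss when $f\le b$.

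Let $f^\circ=f_{n,h}+n^{-2}g$, where $g$ is the correction (2.1) rescaled to bandwidth $h$. By convexity and Theorem IA,

$$M(f^\circ,f)\le M(f_{n,h},f)-cn^{-4}h^{-d}. \tag{4.4}$$

By (2.2), the losses of $f^\circ$ and $f_{n,h}$ differ by at most $\mu=Cn^{-2}h^{-d}$, for every sample and every $f$.

Split the sample, in order, into blocks of sizes $n_1=n-2m$ and $n_2=n_3=m$. Let $f_j$ be the kernel estimator with bandwidth $h$ from block $j$, and let $p_j=n_j/n$ and $q_j=f_j-\tilde f$. With $Z=\|f_{n,h}-f\|$ and $\tilde Z=\|\tilde f-f\|$, we have

$$D:=\tilde Z^2-Z^2=\|\tilde f\|^2-\|f_{n,h}\|^2+2\sum_jp_jf(q_j).$$

Estimate $f(q_1)$, $f(q_2)$ and $f(q_3)$ by sample means over blocks $2$, $3$ and $2$ respectively. In each case the block is independent of $q_j$, whose range has length at most $\varrho_j=b+\sup f_j$. Call the resulting estimate $\hat D$. With $V_j$ the corresponding sample variances, put

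$$\Omega=2\sum_jp_j\Big(\sqrt{\frac{2V_j\ell}m}+\frac{7\varrho_j\ell}{3(m-1)}\Big).$$

Define $\delta=\tilde f$ if $\hat D+\Omega+\mu\le0$, and $\delta=f^\circ$ otherwise. Let $\mathcal G$ be the event that (4.1) holds in all three cases. It has probability at least $1-9\eta$, and on it $|\hat D-D|\le\Omega$.

*Proof of (4.2).* On $\mathcal G$ a switch implies $D\le-\mu$. Hence the loss of $\delta$ is at most that of $f^\circ$. Off $\mathcal G$ the excess is at most

$$b+2\|K\|_\infty h^{-d}+\mu\lesssim h^{-d}\log n.$$

Its expectation is $O(n^{-5}h^{-d}\log n)$, which is smaller than the margin in (4.4).

*Proof of (4.3).* Let $f\le b$. Take a grid of cubes $Q$ of side $h$, and let $N_j(Q)$ be the counts from block $j$. Rapid decrease of $K$ gives $\sup f_j\lesssim\max_QN_j(Q)/(n_jh^d)$. Also

$$E\,e^{\max_QN_j(Q)}\le1+\sum_Q\big(e^{2n_jf(1_Q)}-1\big)\le1+2n_je^{2n_jbh^d}.$$

By Jensen's inequality and $nh^d\ge1$, the variable $\varrho=\sum_jp_j\varrho_j$ satisfies $E\varrho\lesssim b$.

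Let $Z_j=\|f_j-f\|$, let $e$ be the unit vector in the direction of $f_j-f$, and let $K_h=h^{-d}K(\cdot/h)$. Replacing $X_l$ by an independent copy $X_l'$ decreases $Z_j$ by at most

$$[K_h*e(X_l)-K_h*e(X_l')]/n_j,$$

and $(K_h*e)^2\le K_h*e^2$. The Efron–Stein inequality, in the form $\mathrm{Var}\,Y\le\sum_lE(Y-Y^{(l)})_+^2$, gives

$$\mathrm{Var}\,Z_j\le2(E\sup f_j+b)/n_j.$$

Thus $\mathrm{Var}(p_jZ_j)\lesssim b/n$, and in the same way $\mathrm{Var}\,Z\lesssim b/n$. The decomposition into bias and variance shows that $p_j^2EZ_j^2\le EZ^2$. Hence $E(p_jZ_j)\le EZ+(\mathrm{Var}\,Z)^{1/2}$, and

$$\sum_jp_jZ_j\le3Z+\zeta$$

for some $\zeta\ge0$ with $E\zeta^2\lesssim b/n$.

Put $\tau=(b\ell/m)^{1/2}\asymp(\log n)^{3/2}n^{-1/2}$. The variance of $q_j$ under $f$ is at most $b\|q_j\|^2\le b(Z_j+\tilde Z)^2$. So on $\mathcal G$ the second part of (4.1) gives

$$\Omega\lesssim\tau(Z+\tilde Z+\zeta)+\tau^2\varrho/b .$$

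If $\mathcal G$ holds and there is no switch, then $Z^2-\tilde Z^2\le2\Omega+\mu$. This implies

$$Z\le\tilde Z+C\tau+C(\tau\zeta+\tau^2\varrho/b+\mu)^{1/2}.$$

With or without a switch, $\|\delta-f\|$ therefore obeys a bound of the same form on $\mathcal G$. Since $\mu\lesssim1/n$, the terms added to $\tilde Z$ have root mean square $O(\tau)$. Off $\mathcal G$ the loss is $O(n)$, which contributes $O(n^{-4})$ to the risk. Minkowski's inequality completes the proof. ∎

### 2. Application to the Jackknife

Consider the jackknifed estimator of Sommers [1972],

$$G_n=\frac{f_{n,h_1}-Rf_{n,h_2}}{1-R},\qquad R=\frac{h_1^2}{h_2^2}\ne1,$$

with $R$ fixed and $h_1\asymp n^{-1/(8+d)}$.

**Corollary II:** For any bandwidths $h=h(n)$ with $n^{-1/d}\le h\le1$, there are estimators $\delta_n$ with the following properties.

1) $M(\delta_n,f)\le M(f_{n,h},f)$ for every $n$ and every $f\in\mathcal F$, with strict inequality for $n\ge n_0$.
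2) If $f$ is bounded and has square-integrable derivatives up to order four, then
$$M(\delta_n,f)\le(1+o(1))\,M(G_n,f)=O(n^{-8/(8+d)}).$$

**Proof:** For $n<n_0$ use $f_{n,h}$. Otherwise apply Theorem III to the jackknife computed from $n-2m$ observations. This estimator has the same bias as $G_n$, and its variance is larger by a factor $1+o(1)$. For $f$ as in 2), formula (1.1) applied to the fourth-order kernel of $G_n$ gives $M(G_n,f)\asymp n^{-8/(8+d)}$. This dominates $(\log n)^3/n$. ∎

The same argument applies to jackknives of any fixed higher order. For comparison, (1.1) shows that $M(f_{n,h},f)$ cannot tend to zero faster than $n^{-4/(4+d)}$.

## CHAPTER V. CONCLUSION

For the kernels considered here, a nonrandom bandwidth and large $n$, the improvement that can be guaranteed at every density has been determined up to constants. When $k\ge0$ it is a fraction of order $n^{-2/(d+2)}$ of the variance term. Although small, this margin removes the need to choose between the safety of the ordinary estimator and the faster rate of the jackknife. On the line, Theorem II shows that the guarantee cannot in general be extended to the best bandwidth.

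The constants and the threshold $n_0$ have not been optimized, and we make no claim about the size of the gain in small samples. The sharp constant in Corollary I, and its analogue for signed kernels, remain to be found.

## LIST OF REFERENCES

[1] Bartlett, M.S. (1963). "Statistical estimation of density functions." Sankhyā, 25A, pp. 245-254.

[2] Cline, D.B.H. (1988). "Admissible kernel estimators of a multivariate density." Annals of Statistics, 16, pp. 1421-1427.

[3] Devroye, L. and Penrod, C.S. (1984). "Distribution-free lower bounds in density estimation." Annals of Statistics, 12, pp. 1250-1262.

[4] Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). "Regret to the best vs. regret to the average." Machine Learning, 72, pp. 21-37.

[5] Gill, R.D. and Levit, B.Y. (1995). "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound." Bernoulli, 1, pp. 59-79.

[6] Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003). "Correction of density estimators that are not densities." Scandinavian Journal of Statistics, 30, pp. 415-427.

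[7] Janson, S. (1997). Gaussian Hilbert Spaces. Cambridge University Press.

[8] Jones, M.C. and Foster, P.J. (1993). "Generalized jackknifing and higher order kernels." Journal of Nonparametric Statistics, 3, pp. 81-94.

[9] Li, Z., Shiga, T. and Yao, L. (1999). "A reversibility problem for Fleming-Viot processes." Electronic Communications in Probability, 4.

[10] Mandelbaum, A. (1984). "All admissible linear estimators of the mean of a Gaussian distribution on a Hilbert space." Annals of Statistics, 12, pp. 1448-1466.

[11] Marron, J.S. and Wand, M.P. (1992). "Exact mean integrated squared error." Annals of Statistics, 20, pp. 712-736.

[12] Maurer, A. and Pontil, M. (2009). "Empirical Bernstein bounds and sample variance penalization." Proceedings of the 22nd Conference on Learning Theory.

[13] McCullagh, P. and Møller, J. (2006). "The permanental process." Advances in Applied Probability, 38, pp. 873-888.

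[14] Muandet, K., Sriperumbudur, B., Fukumizu, K., Gretton, A. and Schölkopf, B. (2016). "Kernel mean shrinkage estimators." Journal of Machine Learning Research, 17.

[15] Parzen, E. (1962). "On estimation of a probability density function and mode." Annals of Mathematical Statistics, 33, pp. 1065-1076.

[16] Rigollet, P. (2006). "Adaptive density estimation using the blockwise Stein method." Bernoulli, 12, pp. 351-370.

[17] Rosenblatt, M. (1956). "Remarks on some nonparametric estimates of a density function." Annals of Mathematical Statistics, 27, pp. 832-837.

[18] Schucany, W.R. and Sommers, J.P. (1977). "Improvement of kernel type density estimators." Journal of the American Statistical Association, 72, pp. 420-423.

[19] Sommers, J.P. (1972). Improved Density Estimation. Technical Report No. 114, Department of Statistics, Southern Methodist University.

[20] Stone, C.J. (1984). "An asymptotically optimal window selection rule for kernel density estimates." Annals of Statistics, 12, pp. 1285-1297.

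[21] Stuetzle, W. and Mittal, Y. (1979). "Some comments on the asymptotic behavior of robust smoothers." In Smoothing Techniques for Curve Estimation, Lecture Notes in Mathematics 757, Springer.
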